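# Limits of the Single-Boost Structure in Nested Logit Pricing with Network Effects

Claude

*Autonomous unpublished manuscript*

**Abstract**

Du, Cooper, and Wang (2016) proved that a seller facing multinomial logit demand with linear network effects should boost the sales of at most one product, and they proposed the nested logit model for further study. We determine how far their structure extends to that model, assuming that price sensitivities are common within each nest and that the seller can select the equilibrium. Let $\tau$ be the smallest dissimilarity parameter. If $\tau\ge 2/5$, then every optimal solution boosts at most one nest. For every $\tau<2/5$ this fails in an example with four products. As $\tau\to0$, the largest possible number of boosted nests is of order $\tau^{-1}\log(1/\tau)$. The same quantity governs computation. When $\tau$ is part of the input, high-accuracy pricing is NP-hard with two products per nest, and the Exponential Time Hypothesis rules out a running time of $(1/\tau)^{o(1/\tau)}$ times a polynomial. We give an algorithm that matches this bound, up to the constant in the exponent, for nests of bounded size. For each fixed $\tau$, it runs in polynomial time for nests of any size.

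**Keywords:** Pricing, Nested Logit, Network Effects, Computational Complexity

## 1 Introduction

When customers value a product more as its sales grow, a seller has a reason to concentrate demand. Differences in customers' tastes give it a reason to spread demand out. Du, Cooper, and Wang (2016), henceforth DCW, showed that under the multinomial logit (MNL) model this conflict has a simple resolution. The first-order conditions leave each product a low and a high sales level, and at most one product takes the high level. This structure underlies their search algorithm for a problem that is not concave.

Many product lines consist of families of close substitutes, such as games of the same genre. The nested logit model describes such a line by giving each family, or nest, a dissimilarity parameter in $(0,1]$. The value 1 recovers the MNL model. We ask three questions: (1) How much correlation within nests can the single-boost structure withstand? (2) When it fails, how many boosts can be needed? (3) What does the failure cost in computation? Throughout, network effects are linear, price sensitivities are common within each nest, and the seller can select the equilibrium.

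We begin with identical products arranged in pairs. If the dissimilarity parameter $\tau$ is at least $2/5$, then at most one pair is priced unequally. For every smaller $\tau$ we give an instance in which two pairs must be priced unequally. For small $\tau$, about $\tau^{-1}\log(1/\tau)$ pairs can be priced unequally, so that half of a line of identical products is discounted.

We then allow arbitrary nest sizes and heterogeneous parameters. We call a nest boosted if its sales lie beyond the initial concave range of its revenue function. For a nest with one product, this is the notion of DCW. The threshold remains exactly $2/5$, and $\tau^{-1}\log(1/\tau)$ remains the order of the largest number of boosts. Identical pairs are thus essentially the worst case.

Finally, we show that these boosts can encode Subset Sum. High-accuracy pricing is therefore NP-hard when $\tau$ is part of the input, even with one customer segment and no price constraints. For nests of bounded size, the best dependence of the running time on $\tau$ is $(1/\tau)^{\Theta(1/\tau)}$ under the Exponential Time Hypothesis (ETH).

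The main technical difficulty is that the revenue function of a nest is itself the value of a nonconcave problem, whose maximizer can jump or bifurcate. We show that for $\tau\ge2/5$ the derivative of this function has no local maximum. The proof compares each maximizer with distant feasible points, such as the one obtained by interchanging two products' sales.

Two streams of research are related to ours. The first concerns logit demand with network effects. Besides DCW, it includes work on assortment planning (Wang and Wang 2017), worst-case equilibria (Du et al. 2018), logarithmic network effects (Maldonado et al. 2020), and one product sold to several segments (Nosrat et al. 2021). Hardness is known for some pricing problems on social graphs (Candogan et al. 2012), where the graph encodes the hard instance. Our model has no such graph.

The second stream concerns nested logit demand without network effects. With nest-specific price sensitivities, revenue is then concave in sales for all dissimilarity parameters in $(0,1]$ (Li and Huh 2011), so our negative results are due to the network effects. Gallego and Wang (2014) allow product-specific sensitivities, and Pham and Mai (2026) treat price constraints by a method exponential in the number of nests. We know of no earlier threshold or complexity result for nested logit pricing with network effects.

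Section 2 gives the model. Sections 3 and 4 treat homogeneous and heterogeneous products. Section 5 concerns computation, and Section 6 concludes. The longer proofs are in the appendices.

## 2 The General Model

The products are partitioned into nests $\mathcal N_1,\dots,\mathcal N_m$. Nest $i$ has dissimilarity parameter $\tau_i\in(0,1]$ and price sensitivity $\gamma_i>0$. We write
$$\tau=\min_i\tau_i,\qquad \Lambda=\Lambda(\tau)=\tau^{-1}\log(2/\tau).$$
Product $j\in\mathcal N_i$ has price $p_j$, sales $q_j$, and expected utility $v_j=y_j-\gamma_ip_j+\alpha_jq_j$, where $y_j,\alpha_j\ge0$. The market has size one, and equilibrium sales satisfy
$$q_j=\frac{e^{v_j/\tau_i}A_i^{\tau_i-1}}{1+\sum_kA_k^{\tau_k}},\qquad A_i=\sum_{l\in\mathcal N_i}e^{v_l/\tau_i}.\tag{1}$$

Let $Q_i=\sum_{j\in\mathcal N_i}q_j$, $\sigma=\sum_iQ_i$, and $q_0=1-\sigma$. By the usual inversion (Berry 1994), each positive $\mathbf q$ with $\sigma<1$ solves (1) for exactly one price vector, given by
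$$\gamma_ip_j=y_j+\alpha_jq_j-\tau_i\log q_j-(1-\tau_i)\log Q_i+\log q_0.\tag{2}$$
Like DCW, we let the seller choose $\mathbf q$. The seller maximizes
$$\pi(\mathbf q)=\sum_i\frac{R_i(\mathbf q)+Q_i\log q_0}{\gamma_i},\tag{P}$$
where
$$R_i(\mathbf q)=\sum_{j\in\mathcal N_i}\left(\alpha_jq_j^2+y_jq_j-\tau_iq_j\log q_j\right)-(1-\tau_i)Q_i\log Q_i.$$
If each nest has one product, this is the general heterogeneous problem of DCW. An optimum exists because $\pi\to-\infty$ as $q_0\to0$. It is interior because $-q\log q$ has infinite slope at zero.

For $Q\ge0$, let $V_i(Q)$ be the maximum of $R_i$ subject to $Q_i=Q$. We call a maximizer a *best mix*. For $Q>0$ a best mix is positive, and its *marginal revenue*
$$\lambda=y_j+2\alpha_jq_j-\tau_i\log q_j-(1-\tau_i)\log Q-1\tag{3}$$
is the same for all $j\in\mathcal N_i$. The second-order conditions show that at most one of its products has $2\alpha_jq_j>\tau_i$.

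By Danskin's theorem, applied to the proportions $q_j/Q$, the function $V_i$ is locally Lipschitz on $(0,\infty)$. Its left and right derivatives at $Q$ are the smallest and largest marginal revenues of best mixes at $Q$. In particular, the right derivative is upper semicontinuous.

Let $c_i$ be the largest $c\le1$ such that $V_i$ is concave on $[0,c]$. At an optimal solution, we say that nest $i$ is

- *boosted* if $Q_i>c_i$;
- *split* if it contains two identical products with different sales.

A nest with one product is boosted exactly when $q_j>1/(2\alpha_j)$, which is the high sales level in Proposition 4.3 of DCW. For identical products $j$ and $l$ in one nest, (2) and (3) give $\gamma_i(p_j-p_l)=-\alpha_j(q_j-q_l)$. A split nest therefore discounts one product relative to its twin.

We will use the exchange argument of DCW in the following form.

**Lemma 2.1.** *At an optimal solution, at most one nest satisfies*
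$$V_i(Q_i+\epsilon)+V_i(Q_i-\epsilon)>2V_i(Q_i)\quad\text{for all small }\epsilon>0.\tag{4}$$

*Proof.* If two nests do, transfer $\epsilon$ between them in each direction. This leaves $q_0$ unchanged, and the average of the two resulting revenues exceeds the optimum. ∎

## 3 The Homogeneous Case

In this section every nest has two products, all products have the same $\alpha$ and $y$, and $\tau_i=\tau$ and $\gamma_i=1$ for all $i$.

**Theorem 3.1.**

(a) *If $\tau\ge2/5$, then every optimal solution splits at most one nest.*

(b) *If $\tau<2/5$, $m=2$, $\alpha=4/5$, and $y$ is large enough, then every optimal solution splits both nests.*

(c) *If $m\ge18$, $\tau<(\log m-1)/m$, $\alpha=\log m-1$, and $y$ is large enough, then every optimal solution splits all $m$ nests.*

For intuition, suppose each nest sells about $1/m$. Favoring one product within a nest pays once $\alpha/m>\tau$. Concentrating the whole market in one nest gains about $\alpha$ in network value and loses about $\log m$ in variety. Many separate discounts are therefore attractive when $\tau m<\alpha<\log m$. The constant $2/5$ comes from the next lemma, in which the choice of a best mix is the classical Curie–Weiss problem (see Ellis 1985).

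**Lemma 3.2.** *For a nest of two identical products,*
$$V(Q)=\Psi(Q)-Q\log Q+(y+\tau\log2)Q,$$
*where $\Psi$ is continuously differentiable and $0\le\Psi'(Q)\le2\alpha Q$. On the range $\alpha Q\le\tau$, the best mix is even and $\Psi'(Q)=\alpha Q$. On the range $\alpha Q>\tau$, best mixes are uneven and*
$$\frac{5\tau}{2Q}<\Psi''(Q)\le\frac{5\alpha}{2}.$$

*Proof.* Write the sales as $Q(1\pm\tanh t)/2$ with $t\ge0$, and let $x=\alpha Q/\tau$. The derivative of $R$ in $t$ has the sign of $x\tanh t-t$. Hence $t=0$ if $x\le1$, and $t\coth t=x$ otherwise. Substitution in (3) gives
$$\Psi'(Q)=\alpha Q+\tau\log\cosh t.$$
The bounds on $\Psi'$ follow from $0\le\log\cosh t\le t\le x$.

For $x>1$ we obtain $\Psi''=\alpha(1+\chi)$, where $\chi=\sinh^2t\,\tanh t/(\sinh t\cosh t-t)$. We claim that
$$\sinh^2t\,\tanh t\le\tfrac32(\sinh t\cosh t-t)\le t\sinh^2t.$$
All three expressions vanish at zero, and their derivatives satisfy
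$$3\sinh^2t-\frac{\sinh^4t}{\cosh^2t}\le3\sinh^2t\le\sinh^2t+2t\sinh t\cosh t.$$
Thus $3/(2x)\le\chi\le3/2$, which gives the bounds on $\Psi''$. ∎

*Proof of Theorem 3.1.* (a) We argue for an arbitrary nest with $\tau_i\ge2/5$ that contains two identical products. Vary their combined sales $S$, divide $S$ optimally between them, and hold the other sales fixed. When $\alpha S>\tau_i$, the second derivative of $R_i$ along this path is
$$\Psi''(S)-\frac{\tau_i}{S}-\frac{1-\tau_i}{Q_i}>\frac{5\tau_i/2-1}{S}\ge0.\tag{5}$$
Every split nest therefore satisfies (4), and Lemma 2.1 applies.

For (b) and (c), note that $\pi$ is $y\sigma$ plus a function that is bounded above and independent of $y$. Hence the optimal $\sigma$ tends to 1 as $y\to\infty$. Both parts have $\alpha/m>\tau$. It is thus enough to show that, for each $\sigma<1$, equal nest totals uniquely maximize $\sum_iV(Q_i)$.

(b) On the line $Q_1+Q_2=\sigma$, the sum is continuously differentiable. Except at two points at most, its second derivative is at most $5\alpha-1/Q_1-1/Q_2\le4-4/\sigma<0$. The sum is strictly concave and symmetric, as required.

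(c) We show that $V$ lies strictly below its tangent at $\bar Q=\sigma/m$ at every point $r\bar Q$ with $r\in[0,m]$ and $r\ne1$. The term $-Q\log Q$ lies below its tangent by $\bar Q\beta(r)$, where $\beta(r)=r\log r-r+1$. By Lemma 3.2, $\Psi$ exceeds its tangent by at most $\frac54\alpha\bar Q^2(r-1)^2$. For $r\ge1$, the excess is also at most $\alpha\bar Q^2r^2$.

The ratio $\beta(r)/(r-1)^2=\int_0^1(1-s)/(1-s+sr)\,ds$ decreases in $r$. For $r\le m/2$ and $m\ge18$, it is therefore at least
$$\frac{\log(m/2)-1}{m/2}\ge\frac54\cdot\frac{\log m-1}{m}>\frac54\alpha\bar Q.$$
For $m/2\le r\le m$, we have $\beta(r)/r^2>(\log r-1)/r\ge(\log m-1)/m>\alpha\bar Q$. ∎

## 4 The Heterogeneous Case

We now return to the general model. The next two theorems show that neither heterogeneity nor larger nests change the threshold or the order of growth.

**Theorem 4.1.**

(a) *If $\tau_i\ge2/5$, then $V_i$ is strictly concave on $[0,c_i]$ and strictly convex on $[c_i,1]$. At any optimal solution, at most one nest with $\tau_i\ge2/5$ is boosted or split.*

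(b) *For every $\tau<2/5$ there is an instance with two nests of two products, $\tau_1=\tau_2=\tau$, and $\gamma_1=\gamma_2=1$, in which every optimal solution boosts both nests.*

**Theorem 4.2.** *At an optimal solution, every boosted or split nest has $Q_i>1/(32\Lambda)$. Let $n_s(\tau)$ and $n_b(\tau)$ be the largest numbers of split and boosted nests over all instances with smallest dissimilarity parameter $\tau$. As $\tau\to0$,*
$$n_s(\tau)=(1+o(1))\Lambda,\qquad(1-o(1))\Lambda\le n_b(\tau)\le(2+o(1))\Lambda.$$

### 4.1 The Threshold

Fix a nest with $\tau_i\ge2/5$, and divide $R_i$ and all of its $\alpha_j$ and $y_j$ by $\tau_i$. In these units, $R_i$ becomes
$$F(\mathbf q)=\sum_jf_j(q_j)-\kappa Q\log Q,\qquad f_j(q)=\alpha_jq^2+y_jq-q\log q,$$
where $Q=\sum_jq_j$ and $\kappa=(1-\tau_i)/\tau_i\in[0,3/2]$. Put $z_j=2\alpha_jq_j$. The Hessian of $F$ is the quadratic form
$$\mathbf r\mapsto\sum_j\frac{z_j-1}{q_j}r_j^2-\frac\kappa Q\Big(\sum_jr_j\Big)^2.\tag{6}$$
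We need three lemmas, which are proved in Appendix A.

**Lemma 4.3.** *If a best mix has $q_2=\rho q_1$ with $\rho<1$, then*
$$(1-z_2)-\rho(z_1-1)>\frac{2(1-\rho)^2}{3(1+\rho)}.$$

**Lemma 4.4.** *Suppose a best mix has $z_j\ne1$ for all $j$, and let $\xi_j=1/(z_j-1)$. If $\sum_jq_j\xi_j\ge2Q/3$, then $\sum_jq_j\xi_j^3>0$.*

**Lemma 4.5.** *Suppose two best mixes $\mathbf q$ and $\mathbf q'$ have the same total, and $\mathbf q$ has strictly larger marginal revenue. Then (6) is not negative semidefinite at $\mathbf q$.*

*Proof of Theorem 4.1.* (a) Let $h$ be the right derivative of $V_i/\tau_i$. Suppose that $h$ has a local maximum, possibly not strict, at some $Q>0$. Let $L(\mathbf q)=F(\mathbf q)-h(Q)\sum_jq_j$, and let $L^*$ be its value at the best mixes with total $Q$. Integrating $h$ gives two facts:

1. $L\le L^*$ at all vectors whose total equals or slightly exceeds $Q$.
2. $L\ge L^*$ at all best mixes whose total is slightly below $Q$.

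At a best mix with total $Q$ and marginal revenue $h(Q)$, we have $\nabla L=0$, so fact 1 makes (6) negative semidefinite. By Lemma 4.5, every best mix with total $Q$ must then have marginal revenue $h(Q)$.

Choose such a mix $\mathbf q$ that is a limit of best mixes with smaller totals. By fact 2, it is not a strict local maximum of $L$. Hence (6) has a null vector $\mathbf r\ne0$, which satisfies
$$(z_j-1)\frac{r_j}{q_j}=\frac\kappa Q\sum_lr_l\quad\text{for all }j.$$
If $\sum_lr_l\ge0$, fact 1 also requires the third derivative of $L$ along $\mathbf r$ to be nonpositive:
$$\sum_j\frac{r_j^3}{q_j^2}+\frac\kappa{Q^2}\Big(\sum_jr_j\Big)^3\le0.\tag{7}$$
There are three cases.

- If $\kappa\sum_lr_l\ne0$, scale $\mathbf r$ so that $\sum_lr_l=Q/\kappa\ge2Q/3$. Then $r_j=q_j\xi_j$, and Lemma 4.4 contradicts (7).
- If $\kappa=0$, then some $z_j$ equals 1. The $j$th unit vector is a null vector that violates (7).
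- If $\kappa>0$ and $\sum_lr_l=0$, then two products have $z_j=1$. Their sales are equal by Lemma 4.3. They therefore have the same $\alpha_j$ and, by (3), the same $y_j$. Their combined sales are exactly at the transition point of Lemma 3.2. Increase these sales along the path used in (5). Then $L$ starts with derivative zero and has positive second derivative, contradicting fact 1.

So $h$ has no local maximum. Since it is upper semicontinuous, it attains a maximum on every compact interval, and hence $h(b)<\max\{h(a),h(c)\}$ whenever $0<a<b<c$. Thus $h$ strictly decreases up to some point and strictly increases afterward. This proves the claim about $V_i$. Boosted nests consequently satisfy (4). Split nests satisfy it by (5), and Lemma 2.1 finishes the proof.

(b) Start from the instance of Theorem 3.1(b). By compactness, there is a $Q^\circ>\tau/\alpha$ that is strictly below every nest total in every optimal solution. Give the first product of each nest the parameters $\alpha+\epsilon$ and $y-\epsilon Q^\circ$.

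At total $Q^\circ$, this adds $-\epsilon q_1q_2$ to $R_i$. The added term is symmetric and is smallest at the even mix. There are therefore two best mixes $(a,b)$ and $(b,a)$ with $a>b$. By (3), their marginal revenues differ by $\epsilon(a-b)$. Thus $V_i$ has a convex kink at $Q^\circ$, and $c_i\le Q^\circ$. For small $\epsilon>0$, all optimal nest totals still exceed $Q^\circ$. ∎

### 4.2 The Number of Boosted Nests

We return to the original units. A boost requires a strong network effect. The next lemma shows that a product with small sales cannot have a very strong one, since the seller would then prefer to give it much of the market.

**Lemma 4.6.** *At an optimal solution, for every product $j$ and every $s\in(0,1)$,*
$$s\,\alpha_j(1-q_j)^2\le\log\left(1+\frac{s}{(1-s)q_j}\right).$$

*Proof.* Let $j\in\mathcal N_i$, and follow the path $(1-s)\mathbf q+s\mathbf e_j$, where $\mathbf e_j$ is the $j$th unit vector. The logarithmic terms of nest $k$ in (P) are $-1/\gamma_k$ times
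$$\tau_k\sum_{l\in\mathcal N_k}q_l\log(q_l/q_0)+(1-\tau_k)Q_k\log(Q_k/q_0).$$
Each term $x\log(x/q_0)$ is linear in $s$, except for $x=q_j$ and $x=Q_i$. Each of these two exceeds its tangent at $s=0$ by
$$\big((1-s)x+s\big)\log\left(1+\frac{s}{(1-s)x}\right)-s\le s\log\left(1+\frac{s}{(1-s)q_j}\right).$$
All quadratic terms lie above their tangents, and that of product $j$ does so by $\alpha_js^2(1-q_j)^2$. The result follows because $\pi$ has derivative zero at $s=0$ and is largest there. ∎

*Proof of Theorem 4.2.* We first show that a boosted or split nest has a product with $2\alpha_jq_j>\tau_i$. For a split nest, Lemma 3.2 gives $\alpha_j(q_j+q_l)>\tau_i$ for the unequal twins, and we take the larger twin.

For a boosted nest, consider $U(Q)=V_i(Q)+(1-\tau_i)Q\log Q$. The function $U/\tau_i$ is the value function of a nest with dissimilarity parameter 1. By Theorem 4.1(a), $U$ is concave up to some $c$ and strictly convex afterward. As $V_i$ is concave on $[0,c]$, we have $c\le c_i<Q_i$.

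Take a best mix $\mathbf q'$ with total in $(c,Q_i)$, and choose $j$ with $q_j'<q_j$. By strict convexity of $U$ and (3), the convex function $2\alpha_jq-\tau_i\log q$ is larger at $q_j$ than at $q_j'$. Its derivative at $q_j$ is therefore positive, as claimed.

For this product, Lemma 4.6 with $s=1/2$ gives
$$\tau(1-q_j)^2<4q_j\log(1+1/q_j).$$
Suppose $q_j\le1/(32\Lambda)$. Since $32\Lambda>22$, the left side exceeds $0.9\tau$. The right side increases in $q_j$, and $1+32\Lambda\le(2/\tau)^7$, so it is at most $7\tau/8$. This contradiction proves the first claim.

At most $1/\tau=o(\Lambda)$ nests have $Q_i>\tau$. In any other boosted or split nest, the chosen product has $1/(32\Lambda)<q_j\le\tau$. Lemma 4.6, with $s$ tending slowly to 1, gives $\alpha_j\le(1+o(1))\log(1/\tau)$. The upper bounds follow because $Q_i>\tau/\alpha_j$ for split nests, $Q_i>\tau/(2\alpha_j)$ for boosted nests, and $\sum_iQ_i<1$.

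Theorem 3.1(c) gives the lower bound on $n_s$. Applying the perturbation from Theorem 4.1(b) to that instance gives the lower bound on $n_b$. ∎

## 5 Computational Complexity

An instance consists of rational parameters and an integer $k$ written in unary, with total length $N$. To *solve* it is to find a rational feasible $\mathbf q$ whose revenue is within $2^{-k}$ of the optimum. Prices then follow from (2).

We use the standard consequence of ETH that Subset Sum with $n$ numbers cannot be solved in $2^{o(n)}$ times a polynomial in the input length. This follows from the sparsification lemma of Impagliazzo et al. (2001) and the usual reduction from 3-SAT.

**Theorem 5.1.** *With $\tau$ part of the input, solving (P) is NP-hard, even if every nest has two products, $\gamma_i=1$, and $\tau_i=\tau$. Under ETH, these instances cannot be solved in time $2^{o(\Lambda)}N^{O(1)}$.*

**Theorem 5.2.** *Problem (P) can be solved in time $N^{O(\Lambda)}$. If the nest sizes are bounded by a constant, it can be solved in time $2^{O(\Lambda)}N^{O(1)}$.*

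Theorem 5.2 is proved in Appendix C. Its role is to show that the lower bound is tight, and we make no claim that the algorithm is practical. With one product per nest, it gives a polynomial-time guarantee for the general problem of DCW, who leave the discretization of their search unspecified.

For the lower bound, we build a nest that is equally attractive at two sales levels and worse at all others. The next lemma is proved in Appendix B. Its negative intrinsic utility will be removed by a shift.

**Lemma 5.3.** *Let $X\ge4$ and $\tau\le(\log X)/(112X)$. Let $V$ be the value function of a nest with $(\alpha_1,y_1)=(3\tau,-3\tau)$ and $(\alpha_2,y_2)=(0,0)$. There are $\lambda<0$, $\nu$, and $3/4<x^-<x^+<5/4$ with $x^+-x^-\ge\tau$, such that $g(x)=V(x)-\lambda x-\nu$ vanishes at $x^\pm$ and*
$$g(x)\le-\tfrac1{12}\min\{1,(x-x^-)^2,(x-x^+)^2\}\qquad(0\le x\le X).$$
*For rational $\tau$, these four numbers can be computed to $k$ bits in time polynomial in $k$ and the length of $\tau$.*

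*Proof of Theorem 5.1.* Take a Subset Sum instance with $n\ge2$ positive integers and a target not exceeding their sum. Let $B$ be one more than that sum. Add $B$ to each number, append $n$ copies of $B$, and add $nB$ to the target. This gives an equivalent instance with $m=2n$ numbers $b_i\in[B,2B]$ and a target $T\le\sum_ib_i$.

Set $\tau=\lfloor\log_2m\rfloor/(1000m)$, so that $\Lambda=O(m)$. Lemma 5.3 applies with $X=4m$. Define
$$\bar\sigma=1-\frac1m,\qquad\epsilon=\frac{\bar\sigma}{x^-\sum_ib_i+(x^+-x^-)T},\qquad a_i=\epsilon b_i.$$
Then $\epsilon\ge1/(4mB)$, $a_i\ge1/(4m)$, and $\sum_ia_i\le4/3$.

Let $Y=m-1+\log m-\lambda$. Give the two products of nest $i$ the parameters
$$(\alpha,y)=(3\tau/a_i,\;Y+\log a_i-3\tau)\quad\text{and}\quad(\alpha,y)=(0,\;Y+\log a_i).$$
These are nonnegative because $m\ge4$. With $x_i=Q_i/a_i\le X$, direct substitution gives $V_i(Q_i)=a_iV(x_i)+YQ_i$.

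The function $\sigma\log(1-\sigma)$ has derivative $-(Y+\lambda)$ at $\bar\sigma$, and its second derivative is at most $-2$. The best revenue for given nest totals is therefore
$$C+\sum_ia_ig(x_i)-D(\sigma),\tag{8}$$
where $C$ is a computable constant, $D(\bar\sigma)=0$, and $D(\sigma)\ge(\sigma-\bar\sigma)^2$.

If $x_i=x^+$ on a set $I$ and $x_i=x^-$ elsewhere, then
$$\sigma-\bar\sigma=\epsilon(x^+-x^-)\Big(\sum_{i\in I}b_i-T\Big).$$
A yes-instance thus has optimal revenue $C$.

For a no-instance, put $\eta=\epsilon\tau$. Every choice of $I$ misses $\bar\sigma$ by at least $\eta$. Hence at any feasible point, either some $x_i$ is at least $\eta/2$ from both $x^-$ and $x^+$, or $|\sigma-\bar\sigma|\ge\eta/3$. By (8), the revenue is at most $C-\eta^2/(192m)$.

This gap is at least $2^{-\mathrm{poly}}$ in the length of the Subset Sum instance. Changing each $\alpha_j$ and $y_j$ by at most $\zeta$ changes $\pi$ by at most $2\zeta$. We can therefore round the data to rationals of polynomial length and keep half of the gap. Solving (P) with polynomial $k$ then decides Subset Sum. Since $\Lambda=O(n)$, both claims follow. ∎

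## 6 Concluding Remarks

With price sensitivities common within nests, the single-boost structure holds for all nested logit instances exactly when the dissimilarity parameters are at least $2/5$. For smaller $\tau$, the quantity $\tau^{-1}\log(1/\tau)$ gives the order of the largest number of boosts. For bounded nests, it also gives the exponent in the best running time under ETH.

Several questions remain. We have the leading constant for split nests, but for boosted nests we know only that it lies between 1 and 2. For nests of unbounded size, there is a gap between $2^{\Omega(\Lambda)}$ and $N^{O(\Lambda)}$. Our hardness result concerns high accuracy and does not preclude fast algorithms at a fixed tolerance. Finally, we have not treated price sensitivities that vary within a nest, or a seller who plans for the worst equilibrium.

## Appendix A: Proofs for Section 4.1

**Proof of Lemma 4.3.** Since $f_1'(q_1)=f_2'(q_2)$, interchanging $q_1$ and $q_2$ changes $F$ by
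$$(\alpha_1+\alpha_2)(q_1-q_2)^2-(q_1-q_2)\log(q_1/q_2).$$
This must be nonpositive, so $\rho z_1+z_2\le-2\rho\log\rho/(1-\rho)$. With $\delta=1-\rho$, the left side of the claimed inequality is therefore at least
$$1+\rho+\frac{2\rho\log\rho}{1-\rho}=\sum_{k\ge2}\frac{2\delta^k}{k(k+1)}.$$
Multiplying this series by $1+\rho=2-\delta$ gives
$$\frac23\delta^2+\sum_{k\ge3}\frac{2(k-3)}{k(k^2-1)}\delta^k>\frac23\delta^2.\qquad∎$$

**Proof of Lemma 4.4.** At least one $\xi_j$ is positive by hypothesis, and at most one is by the second-order conditions. Let it be $\xi=\xi_1$. For $j\ge2$, put $d_j=-\xi_j>0$ and $\rho_j=q_j/q_1$. Sums below run over $j\ge2$.

Suppose the conclusion fails, so that $\sum\rho_jd_j^3\ge\xi^3$. Let $d_2$ be the largest $d_j$, and set $\rho=\rho_2$ and $x=\xi/d_2$. Then $\sum\rho_jd_j\ge\xi\max\{x^2,\rho/x\}$. The hypothesis gives
$$\tfrac23(1+\rho)\le\xi-\sum\rho_jd_j\le\xi\min\{1-x^2,\,1-\rho/x\}.$$
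In particular $\rho<x<1$. Lemma 4.3 gives $(x-\rho)/\xi>2(1-\rho)^2/(3(1+\rho))$. Multiplying these inequalities and writing $u=(1-x)/(1-\rho)\in(0,1)$, we obtain
$$\min\left\{(1+x)u(1-u),\ \frac{(1-u)^2}{x}\right\}>\frac49.\tag{9}$$

If $x\le7/9$, the first term is at most $(1+x)/4\le4/9$. Otherwise $u_0=1/(1+x+x^2)$ is below $1/2$. The first term increases in $u$ on $[0,u_0]$, and the second decreases in $u$. At $u_0$ both equal $x(1+x)^2/(1+x+x^2)^2$. This is at most $4/9$, because
$$4(1+x+x^2)^2-9x(1+x)^2=(1-x)^2(4+7x+4x^2).$$
Both cases contradict (9). ∎

**Proof of Lemma 4.5.** There is a $D>0$ with $f_j'(q_j)-f_j'(q_j')=D$ for all $j$. In particular $q_j\ne q_j'$. Since $f_j'$ is convex, $q_j>q_j'$ implies $z_j>1$. Hence exactly one product, say product 1, has $q_1>q_1'$.

Write $q_1'=q_1e^{-t}$, and $q_j'=q_je^{w_j}$ for $j\ge2$. Let $\Delta_j=|q_j-q_j'|$. The weights $\omega_j=\Delta_j/\Delta_1$ for $j\ge2$ sum to one. The equations defining $D$ become
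$$z_1(1-e^{-t})=D+t,\qquad z_j(e^{w_j}-1)=w_j-D\quad(j\ge2).$$
Thus $w_j\ge D$ and $z_j<1$ for $j\ge2$. With $B_j=q_j/|z_j-1|$, we have
$$\frac{B_1}{\Delta_1}=\frac1{D+e^{-t}-1+t},\qquad\frac{B_j+\frac23q_j}{\Delta_j}=\psi(w_j)\quad(j\ge2),$$
where
$$\psi(w)=\frac1{D+e^w-1-w}+\frac{2/3}{e^w-1}.$$

Next we use $F(\mathbf q)=F(\mathbf q')$. Summing the identity
$$f_j(q_j)-f_j(q_j')=\left(1+\frac{f_j'(q_j)+f_j'(q_j')}2\right)(q_j-q_j')-\frac{q_j+q_j'}2\log\frac{q_j}{q_j'}$$
gives $\sum_j(q_j+q_j')\log(q_j/q_j')=0$. In terms of the increasing function $c(w)=w\coth(w/2)$, this says that $c(t)=\sum_{j\ge2}\omega_jc(w_j)$.

For $w\ge D$, $\psi$ is a convex function of $c$. Indeed,
$$-\frac{\psi'(w)}{c'(w)}=\frac1{2(\sinh w-w)}\left[\frac{(1-e^{-w})^3}{\big(1-(1+w-D)e^{-w}\big)^2}+\frac23\right].$$
This decreases in $w$, because $(1-e^{-w})/w$ decreases while $(\sinh w-w)/w^3$ and $1-(1+w-D)e^{-w}$ increase. Jensen's inequality gives $\psi(t)\le\sum_{j\ge2}\omega_j\psi(w_j)$.

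Let $a=e^{-t}-1+t$ and $b=e^t-1-t$, so that $0<a<b$. Then
$$ab=\sum_{k\ge2}\frac{(4k-2)t^{2k}}{(2k)!}\ge\sum_{k\ge2}\frac{3k\,t^{2k}}{(2k)!}=\frac{3t}4(b-a).$$
Consequently,
$$\frac1{D+a}-\frac1{D+b}<\frac4{3t}\le\frac23\coth\frac t2=\frac{2/3}{1-e^{-t}}+\frac{2/3}{e^t-1}.$$
This says that $(B_1-\frac23q_1)/\Delta_1<\psi(t)$. Together with Jensen's inequality, it yields
$$B_1<T:=\sum_{j\ge2}B_j+\tfrac23Q.$$
Take $r_1=T$, and $r_j=-B_j$ for $j\ge2$. Since $\kappa\le3/2$, the form (6) is at least $T^2/B_1-T>0$. ∎

## Appendix B: Proof of Lemma 5.3

Writing $q_1=xs$ gives $V(x)=\tau xu(x)-x\log x$, where
$$u(x)=\max_{0\le s\le1}\{3xs^2-3s-s\log s-(1-s)\log(1-s)\}.$$

*The best mixes.* At $x=1$ the objective is symmetric about $s=1/2$. Its derivative $6s-3-\log(s/(1-s))$ is convex on $(0,1/2]$, positive near 0, negative at $0.1$, and zero at $1/2$. The maximizers are therefore $s_*$ and $1-s_*$ for some $s_*<0.1$.

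Maximizers increase with $x$, since $3xs^2$ has strictly increasing differences. They are thus below $0.1$ for $x<1$ and above $0.9$ for $x>1$. At any of them, $\omega=6xs(1-s)$ is less than $0.55$. This is immediate for $x<1$. For $x>1$, stationarity gives $1-s\le e^{3-5.4x}$, so $\omega\le6e^{-2.4}$.

The objective is strictly concave wherever $\omega<1$, and hence between any two maximizers for the same $x\ne1$. The maximizer is therefore unique and smooth for $x\ne1$, with $xs'=s\omega/(1-\omega)$. Since $u'=3s^2$, we get $0\le(xu)''=6s^2+6xss'\le14$. Thus
$$-\frac1x\le V''(x)\le14\tau-\frac1x\qquad(x\ne1).\tag{10}$$
At $x=1$, $V'$ jumps upward by $J=3\tau(1-2s_*)\in(2.4\tau,3\tau)$.

*The common tangent.* The hypothesis implies $\tau<1/300$, so $V''\le-1/4$ on $(0,1)$ and on $(1,2]$. For $\lambda\in[V'(1-),V'(1+)]$, let $x^-$ and $x^+$ maximize $V(x)-\lambda x$ on $[0,1]$ and $[1,2]$. By (10),
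$$x^+-x^-\le4J<\tfrac14,\qquad\log(x^+/x^-)\ge J.$$
Hence $x^\pm\in(3/4,5/4)$ and $x^+-x^-\ge\tau$.

The difference between the two maxima changes sign as $\lambda$ crosses its interval. Choose $\lambda$ so that they have a common value $\nu$. We have $\lambda\le V'(1+)\le\tau(3+\log2)-1<0$. On $[0,2]$, the required bound on $g$ follows from $V''\le-1/4$.

*Large sales.* For $2\le x\le X$, (10) gives
$$g(x)\le7\tau x^2-\left[x\log(x/x^+)-x+x^+\right].$$
The bracket is at least $x\log(0.8x)-x+1.25$. This exceeds $\frac18x\log x$, as one sees by comparing the values at $x=2$ and the derivatives beyond it. Also $112\tau x\le\log x$ on $[2,X]$. Therefore $g(x)\le-\frac1{16}x\log x<-\frac1{12}$.

*Computation.* For $x\in[3/4,5/4]$, the problem in $s$ is uniformly concave on the relevant interval, $[0,0.1]$ or $[0.9,1]$. So are the problems defining $x^\pm$. The difference between the two maxima has slope of magnitude $x^+-x^-\ge\tau$ in $\lambda$. Three nested bisections therefore give all four numbers in polynomial time. ∎

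## Appendix C: Proof of Theorem 5.2

We use two known results.

- *Quantifier elimination* (Basu et al. 2006). Consider first-order formulas over the reals with a bounded number of variables and densely encoded rational polynomials. In polynomial time one can eliminate their quantifiers, decide their truth, and approximate a satisfying point.
- *Uniform finiteness* (Wilkie 1996; van den Dries 1998). For a family of univariate functions definable in the real exponential field, there is a constant $P$ such that the domain of each member can be cut into at most $P$ intervals, on whose interiors the function is $C^2$ and its second derivative has constant sign.

Call a function $f$ on a rational interval *accessible* if two conditions hold. First, $|f|\le B$ and $|f(x)-f(x')|\le B|x-x'|^{1/2}$, where $B$ and the endpoints are known and have polynomial length. Second, for any $\delta>0$, we can compute a semialgebraic function within $\delta$ of $f$ in time polynomial in $N$ and $\log(1/\delta)$.

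Taylor expansion on dyadic intervals shows that $x\log x$ is accessible on $[0,1]$. It also shows that $\log x$ is accessible on $[\eta,1]$ for any $\eta>0$ of polynomial length.

### C.1 Two Subroutines

The first lemma is an algorithmic form of Yomdin's analytic parametrization, and we use his subdivision (Yomdin 2014, Section 4.4).

**Lemma C.1.** *An accessible function can be approximated within $\delta$, in polynomial time, by a piecewise polynomial with rational breakpoints and coefficients.*

*Proof.* Take a semialgebraic approximation $\tilde f$. Let $S(x,z)$ be the squarefree part of the product of the nonzero polynomials describing its graph, scaled to have integer coefficients. Let $Z$ be the set of complex zeros of $\operatorname{Res}_z(S,\partial_zS)$, which includes those of the leading coefficient of $S$. On any interval avoiding $Z$, $\tilde f$ follows one simple root of $S$.

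Bisect the domain repeatedly. Stop at an interval $I$ if $|I|\le(\delta/B)^2$, or if its midpoint is certified to be more than $10|I|$ from $Z$. Only $O(|Z|)$ intervals are bisected at each level, so there are polynomially many intervals.

On an interval of the first kind, use a constant. On one of the second kind, $\tilde f$ extends holomorphically to the disc of radius $9|I|$ about the midpoint. Cauchy's bound on polynomial roots shows that it is at most $2^{\mathrm{poly}}$ there. By Cauchy's derivative estimates, interpolation at $d$ equally spaced points of $I$ has error at most $2^{\mathrm{poly}}8^{-d}$. Errors in the node values are amplified by at most $2^{O(d)}$. Polynomial degree and precision thus give total error $O(\delta)$, and we rescale $\delta$. ∎

Define the *defect* of $f$ on an interval $I$ as the maximum of
$$tf(x)+(1-t)f(x')-f(tx+(1-t)x')$$
over $x,x'\in I$ and $t\in[0,1]$. It equals the largest gap between $f$ and its concave envelope on $I$. For accessible $f$, it can be approximated by quantifier elimination.

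**Lemma C.2.** *Let $f_1,\dots,f_n$ be accessible, with defects at most $\delta$ on rational intervals $I_1,\dots,I_n$, and let $w_i$ be rational. Define*
$$G(R,\ell)=\max\Big\{\sum_i\big(f_i(x_i)+\ell w_ix_i\big):x_i\in I_i,\ \sum_ix_i=R\Big\}.$$
*For feasible $R$ and $|\ell|\le2^{\mathrm{poly}}$, a semialgebraic function within $O(n\delta)$ of $G$ can be computed in polynomial time. For rational $R$ and $\ell$, so can a feasible rational point within $O(n^2\delta)$ of optimal.*

*Proof.* The conjugates $\phi_i(\lambda)=\max_{x\in I_i}(f_i(x)-\lambda x)$ are accessible by quantifier elimination. Put
$$\hat G(R,\ell)=\min_{|\mu|\le M}\Big\{\mu R+\sum_i\phi_i(\mu-\ell w_i)\Big\}.$$
Replacing $f_i$ by its concave envelope does not change $\phi_i$. The minimax theorem therefore gives
$$G(R,\ell)\le\hat G(R,\ell)\le n\delta+\max_{R'}\{G(R',\ell)-M|R-R'|\}.$$
The function $G$ is $\frac12$-Hölder in $R$, with a constant $B'$ of polynomial length. Taking $M=B'^2/\delta$ makes the right side at most $G(R,\ell)+(n+1)\delta$.

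Apply Lemma C.1 to each $\phi_i$. The breakpoints define polynomially many lines in the $(\mu,\ell)$ plane. On each cell of their arrangement, the approximate sum is a single polynomial. Quantifier elimination now approximates $\hat G$.

To recover a point, let $G_{n-1}$ be the corresponding function for the first $n-1$ variables. Choose a feasible rational $x_n$ that maximizes $f_n(x_n)+\ell w_nx_n+G_{n-1}(R-x_n,\ell)$ to within $O(n\delta)$. Then repeat for the remaining variables. ∎

### C.2 The Algorithm

Let $n$ be the number of products, and fix an optimal solution $\mathbf q^*$. Put
$$\ell^*=\log q_0^*,\qquad\mu^*=\frac1{q_0^*}\sum_i\frac{Q_i^*}{\gamma_i}.$$
The first-order conditions say that nest $i$ has marginal revenue $\lambda_i=\gamma_i\mu^*-\ell^*$.

If $q_0^*\le1/2$, some product sells at least $1/(2n)$. Applying (3) to it gives
$$\frac{\gamma_{\min}}{2\gamma_{\max}q_0^*}\le y_{\max}+2\alpha_{\max}+\log(2n).$$
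Hence $q_0^*\ge\eta$ for a computable $\eta>0$ of polynomial length.

**Step 1: Each $V_i$ is accessible.** In a best mix, all but at most one product have sales in $[0,\min\{1,\tau_i/(2\alpha_j)\}]$. On that interval, $\alpha_jq^2+y_jq-\tau_iq\log q$ is concave. For each choice of the exceptional product, apply Lemma C.2 to the others with $\ell=0$, and maximize over its sales by quantifier elimination. Take the best choice and subtract $(1-\tau_i)Q\log Q$. This also yields nearly best mixes. The Hölder bound holds because $V_i$ is a maximum, over proportions, of uniformly Hölder functions of $Q$.

**Step 2: Divide $[0,1]$ into pieces.** By Lemma C.1, $[0,1]$ can be cut into $P$ intervals on each of which $V_i$ or $-V_i$ has defect at most $2\delta$, with $P$ polynomial. If nest sizes are bounded, uniform finiteness lets us take $P$ constant.

We construct a comparable partition greedily. From the current left endpoint, use bisection to find a rational right endpoint at which the smaller of the two defects lies in $(2\delta,4\delta]$, or else reach 1 with defect at most $4\delta$. This takes polynomial time because defects are monotone and Hölder in the endpoint. Each step except the last passes a breakpoint of the original partition, so there are at most $P$ pieces. Label each piece nearly concave or nearly convex.

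In the same way, find a rational interval $I_i^0\supseteq[0,c_i]$ on which $V_i$ has defect at most $4\delta$.

**Step 3: List candidates for the boosted nests.** Call a nest *ordinary* if $2\alpha_jq_j^*\le1$ for all of its products. Any other nest has $\partial^2R_i/\partial q_j^2>0$ for some $j$, and so satisfies (4). Thus at most one nest is not ordinary.

Choose a rational $s_1$ with $672\Lambda\le1/s_1\le700\Lambda$, and define
$$\theta_i=\min_{0<s\le s_1}\frac{V_i(s)}s.$$
The ratio decreases for $s\le1/(1+\alpha_{\max})$. We can therefore compute a rational $\tilde\theta_i$ within $1/2$ of $\theta_i$. We need two estimates.

- Suppose $Q_i^*\le s_1$. Multiplying (3) by $q_j^*$ and summing gives $V_i(Q_i^*)/Q_i^*\le\lambda_i+1$. Hence $\theta_i\le\lambda_i+1$.
- Suppose nest $i$ is ordinary and boosted. Then $Q_i^*>21s_1$ by Theorem 4.2. A best mix $\mathbf q'$ with total $Q'\le Q_i^*$ has a product with $q_j'/q_j^*\le Q'/Q_i^*$. By (3), its marginal revenue is at least $\lambda_i-1+\log(Q_i^*/Q')$. Integration gives $\theta_i\ge\lambda_i+\log21>\lambda_i+3$.

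The set $\{i:\tilde\theta_i>\gamma_i\mu^*-\ell^*+2\}$ therefore contains every ordinary boosted nest. All of its members have $Q_i^*>s_1$, so it has $O(\Lambda)$ members. It is also one of the $O(m^2)$ subsets that a line can cut from the points $(\gamma_i,\tilde\theta_i)$.

List all such subsets of size at most $1/s_1$, and add one arbitrary nest to each in every possible way. This gives polynomially many nonempty sets $J$ of size $O(\Lambda)$, one of which contains all boosted nests.

**Step 4: Enumerate the pieces.** Fix that $J$, and start from the optimal nest totals. Each nest outside $J$ has its total in $I_i^0$.

Whenever two nests in $J$ have totals interior to nearly convex pieces, transfer sales between them until one reaches an endpoint. One of the two directions loses at most $8\delta/\gamma_{\min}$, and $\sigma$ is unchanged. After at most $m$ transfers, every nest in $J$, except possibly one nest $l$, has its total in a nearly concave piece or at a breakpoint.

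Enumerate $J$, $l$, and these pieces or breakpoints. There are $(2P+1)^{O(\Lambda)}m^{O(1)}$ choices. For each one, apply Lemma C.2 to all nests other than $l$, with $f_i=V_i/\gamma_i$ and $w_i=1/\gamma_i$. It remains to maximize
$$\frac{V_l(Q_l)+Q_l\log(1-\sigma)}{\gamma_l}+G\big(\sigma-Q_l,\log(1-\sigma)\big)$$
over the feasible pairs $(Q_l,\sigma)$ with $\sigma\le1-\eta$. Quantifier elimination gives a nearly optimal rational pair. Lemma C.2 then gives the other nest totals, and Step 1 gives the sales within nests.

Return the best solution found, perturbed slightly if necessary to make all sales positive. The total error is at most $\delta\,n^{O(1)}(1+1/\gamma_{\min})$, so a $\delta$ of polynomial length suffices. The running time is $(2P+1)^{O(\Lambda)}N^{O(1)}$, which proves both statements. ∎
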